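# Snare Augmentation Is Exponential for Every Switching Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fearnley's augmentation scheme for strategy improvement records the snares that it meets. It repairs one of them whenever this is guaranteed to gain at least as much as a step of its base switching policy. We show that the scheme takes exponential time for every base policy, however powerful. We construct parity games, encoded as mean-payoff games, with $O(n)$ vertices and edges. From a specified initial strategy every augmented policy takes more than $2^n$ iterations, whereas the all-switches and optimal policies, used without memory, take $8n+4$. The bound persists if the algorithm may choose which recorded snare to repair, provided that it never makes an ordinary step that gains far less than some repair guarantees. The cause is a list of $4n$ snares, of six vertices each, that can be made consistent by four switches, but that needs $2^{n+1}-2$ repairs in every order.

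## 1 Introduction

This paper is about the use of memory in strategy improvement for parity and mean-payoff games. In these games two players, Max and Min, move a token forever along the edges of a finite graph. Strategy improvement [1, 13] maintains a strategy for Max and evaluates it against Min's best response. The evaluation marks some edges as profitable, and switching any non-empty selection of them gives a better strategy. A switching policy decides which selection to use. We work with the algorithm of Björklund and Vorobyov [1].

Two policies have received particular attention. The all-switches policy switches every vertex that has a profitable edge. Schewe's optimal policy [12] finds the selection that leads to the best next strategy. Friedmann [6] showed that both can take exponential time.

Fearnley [5] traced this failure to structures that he called snares. A snare is a subgame that Max wins unless Min leaves it, and a strategy is consistent with the snare if Min's best response does leave it. Fearnley gave a procedure, FixSnare, that restores consistency with one snare in a linear number of switches. His non-oblivious algorithms record snares, and call this procedure as an alternative to an ordinary step. In particular, he turned each switching policy $\alpha$ into an algorithm $\mathrm{Augment}(\alpha)$, which calls FixSnare only when the guaranteed gain is at least the gain of $\alpha$. He asked for exponential examples for the augmented all-switches and optimal policies. He suggested that they would be hard to find, because an algorithm that remembers snares should not be slowed down by having to close a few of them again and again.

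The closest later result is Friedmann's lower bound for snare memorization [7], which is superpolynomial but subexponential. It keeps a slow run slow by ensuring that the snares needed later differ from those already recorded. Van Dijk used a related idea to give a $2^{\Omega(\sqrt n)}$ example for tangle learning [2, 3]. These examples show that memory can fail to help. They leave open whether a better base policy would rescue the scheme, and whether memory can do serious harm.

**Our contributions.** We show that no base policy rescues the scheme, and that the harm can be exponential. We construct a game with $31n+9$ vertices and out-degree at most three, together with an initial strategy. From that strategy, $\mathrm{Augment}(\alpha)$ takes at least $2^{n+1}+8n$ iterations for *every* $\alpha$. The policy $\alpha$ may be randomized, may depend on the history, and may know an optimal strategy in advance. No such bound is possible without memory, because a policy that only switches towards an optimal strategy finishes in a linear number of iterations. Lower bounds for classes of ordinary policies, such as those of Disser, Loho, Maat, and Mosis [4], therefore have to restrict the policy.

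The all-switches and optimal policies solve our game in exactly $8n+4$ iterations. So augmentation makes both of them exponentially slower, even though every call to FixSnare gains more than the step that it replaces.

Our bound covers more than $\mathrm{Augment}$. For each factor $\lambda\ge1$ we can choose the weights so that it holds for every run with the following property: an ordinary step is never taken when a recorded snare guarantees more than $\lambda$ times its gain. The run may choose its snares in any way. This includes the policies that always restore consistency with the recorded snares before doing anything else.

At most $8n+1$ snares are ever recorded, and the time is spent closing the same $4n$ snares repeatedly. This shows that the linear bound for repairing one snare does not extend to lists of snares, even if the best order of repairs is known. Finally, we show that $\mathrm{Augment}(\alpha)$ remains exponential for every $\alpha$ if it records only the cycle that an edge closes, rather than the larger snare that Fearnley records.

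Some of our ingredients have precedents. Cycles that take several switches to close are central to Friedmann's examples [6]. Layered counters are the usual way to slow down single-switch policies [9]. In Section 9 we cap the apparent gain of a move by giving Min an edge that leads back, a device that Mei [8] and Qiao and Yao [11] used against Dantzig's rule. The new ingredients are a guard that forces the order of repairs, and a start-up phase that forces every policy to record the snares that will later delay it.

## 2 Preliminaries

A mean-payoff game is a finite directed graph $(V,E)$ in which each vertex belongs to Max or to Min, and has an integer weight $w(v)$. Max aims to make the long-run average weight positive. A parity game with priorities $\pi(v)$ is encoded by the weights $(-|V|)^{\pi(v)}$ [10].

Following [1], we add a sink $s$ of weight $0$, and a *retreat* edge from every Max vertex to $s$. We do not count $s$ in $|V|$. A strategy $\sigma$ picks one successor for each Max vertex, and $G_\sigma$ is the graph in which Max's other edges are deleted. We call $\sigma$ *proper* if every cycle of $G_\sigma$ has positive weight and every vertex has a path to $s$ in $G_\sigma$. Only proper strategies will occur in our games.

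The *valuation* $\mathrm{Val}^\sigma(v)$ of a proper strategy is the least weight of a path from $v$ to $s$ in $G_\sigma$. For a general strategy, a vertex on a non-positive cycle of $G_\sigma$ has valuation $-\infty$. The *best response* picks a successor of least valuation at each Min vertex, and our results hold however ties are broken. The edges chosen by a proper strategy and its best response form the *strategy tree*, which is rooted at $s$.

An edge $(v,v')$ of Max is *profitable* if $\mathrm{Val}^\sigma(v')>\mathrm{Val}^\sigma(\sigma(v))$. An *oblivious step* takes a non-empty set $F$ of profitable edges, at most one from each vertex, and moves to the strategy $\sigma[F]$ that uses them.

**Theorem 1 ([1]).** *An oblivious step lowers no valuation and raises at least one. A strategy without profitable edges is optimal.*

It follows that the valuation of every switched vertex rises. The gain of the step is
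$$\mathrm{Increase}(\sigma,F)=\sum_{v\in V}\big(\mathrm{Val}^{\sigma[F]}(v)-\mathrm{Val}^\sigma(v)\big).$$

A *switching policy* is any rule for choosing $F$. The policy All moves each vertex that has a profitable edge to a successor of highest valuation. The policy Optimal chooses a set $F$ that maximizes all the valuations of $\sigma[F]$ simultaneously [12].

## 3 Non-oblivious Strategy Improvement

In this section we recall the definitions of [5], and we describe the runs to which our lower bound applies.

**Definition 2 (Snare).** *A snare is a pair $(W,\chi)$, where $W\subseteq V$ and $\chi$ is a strategy that wins for Max from every vertex of the subgame induced by $W$. An escape is an edge from a Min vertex in $W$ to a vertex outside $W$. A strategy is consistent with the snare if its best response uses an escape.*

A profitable edge $(v,v')$ is a *back edge* if $v'$ lies in the subtree of $v$ in the strategy tree. Its snare consists of the vertices that can be reached from $v'$ in $G_\sigma$ without leaving that subtree. The strategy $\chi$ chooses $(v,v')$, and agrees with $\sigma$ at the other Max vertices of the snare.

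The procedure FixSnare switches profitable edges of $\chi$, one at a time, until the strategy is consistent with $(W,\chi)$. Fearnley proved that it needs at most $|W|$ switches, and that it raises the sum of the valuations by at least
$$\mathrm{SnareIncrease}^\sigma(W,\chi)=\min\{w(v)+\mathrm{Val}^\sigma(v')-\mathrm{Val}^\sigma(v): (v,v')\text{ is an escape}\}.$$
This quantity is zero if $\sigma$ is consistent with the snare.

**Definition 3 (Run).** *A run starts with an empty memory. Each iteration first records the snares of all profitable back edges. It then either makes an oblivious step, or calls FixSnare on a recorded snare with which the current strategy is inconsistent. The run ends when there is no profitable edge.*

A run may ignore its memory altogether, so a lower bound must assume that the memory is used. We assume only that a much better offer is never refused.

**Definition 4 (Greedy Run).** *Let $\lambda\ge1$. A run is $\lambda$-greedy if, whenever it makes an oblivious step from $\sigma$ to $\sigma[F]$, every recorded snare satisfies*
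$$\mathrm{SnareIncrease}^\sigma(W,\chi)\le\lambda\cdot\mathrm{Increase}(\sigma,F).$$

The algorithm $\mathrm{Augment}(\alpha)$ finds the recorded snare with the largest SnareIncrease. It makes the step proposed by $\alpha$ if that step gains more, and otherwise it calls FixSnare on that snare. Its runs are therefore $1$-greedy. So are the runs of the variant that compares $\alpha$ with the true gains of FixSnare, and of any policy that makes oblivious steps only when it is consistent with every recorded snare.

## 4 The Games

We now define the game $G_n$, for $n\ge1$. It has levels $1,\dots,n$, and level $i$ contains two *cells*, $p_i$ and $q_i$. Each cell $c$ has eleven vertices, and we omit the subscript $c$ when the cell is clear. The vertex $o_c$ is the *output* of the cell. A cell on level $i$ refers to the rest of the game in three ways.

- Its *inputs* are $u^0=o_{p_{i+1}}$ and $u^1=o_{q_{i+1}}$. On level $n$ they are $u^0=P$ and $u^1=Q$.
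- If $i>1$ it *watches* $q_{i-1}$. The two cells on level $1$ watch each other.
- Its *holder* is $k_{i+1}$ if it is $p_i$, and $k_i$ if it is $q_i$.

The vertices of a cell on level $i$ are as follows, where $j\in\{0,1\}$.

| Vertex | Owner | Priority | Successors |
|---|---|---|---|
| $x^j$ | Max | $0$ | $a^j,\ d^j$ |
| $a^j$ | Min | $2$ | $x^{1-j},\ u^j,\ g$ |
| $d^0$ | Min | $1$ | $x^1$ |
| $d^1$ | Min | $1$ | $x^0,\ t$ |
| $g$ | Min | $2n+10$ | $b,\ e$ |
| $e$ | Min | $2i+1$ | the output of the watched cell |
| $b$ | Min | $0$ in $p_i$, and $2i+2$ in $q_i$ | $x^1$ |
| $m$ | Min | $0$ | $b,\ o$ |
| $o$ | Max | $0$ | $m$, the holder |

The remaining vertices are shared. We set $L=8n+2$.

| Vertex | Owner | Priority | Successors |
|---|---|---|---|
| $z$ | Max | $1$ | $z$ |
| $P$ | Min | $2n+4$ | $Q,\ t$ |
| $Q$ | Min | $2n+6$ | $z$ |
| $R$ | Min | $2n+8$ | $z$ |
| $k_{n+1}$ | Min | $3$ | $Q$ |
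| $k_i$, for $1\le i\le n$ | Min | $2i+2$ | $k_{i+1}$ |
| $f_0$ | Min | $2$ | $f_L,\ R$ |
| $f_l$, for $1\le l\le L$ | Max | $1$ | $f_{l-1}$ |
| $t$ | Min | $4$ | $f_L$ |

There are $|V|=31n+9$ vertices. Given $\lambda$, we fix an integer $N\ge5\lambda|V|^2$, and give a vertex of priority $\pi$ the weight $(-N)^\pi$. If $N=|V|^\kappa$ with $\kappa$ odd, this is the standard encoding of the parity game with priorities $\kappa\pi$. We write
$$B_i=N^{2i+2},\qquad E_i=N^{2i+1},\qquad A=N^{2n+6}.$$

The six vertices $x^j,a^j,d^j$ form the *core* of a cell, and $g$ is its *guard*. The cycle through $f_0,\dots,f_L$ is the *fuse*. An output is *connected* if it moves to $m$.

In the initial strategy $\sigma_0$, each $x^0$ moves to $a^0$, each output moves to its holder, and every other Max vertex retreats. A strategy is *reachable* if it can be obtained from $\sigma_0$ by oblivious steps. This includes every strategy that occurs in a run, even inside a call to FixSnare.

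**Proposition 5.** *Every reachable strategy is proper, its best response never moves to a guard, and it has no profitable retreat edge. The vertex $z$ always retreats, and a connected output stays connected.*

Without the guards, a path that leaves a level can only go to a higher level or to the shared vertices. So the valuations of the inputs of a cell, and of $t$, do not depend on the choices made on its level or below.

Most of our comparisons ignore the *light* vertices, which are those of priority at most $2$. We define the *height* $h(v)$ to be the multiple of $N^3$ that is nearest to $\mathrm{Val}^\sigma(v)$. An oblivious step is *flat* if it changes no height. A snare is *urgent* if, for each of its escapes $(v,v')$, the vertex $v$ has a successor of smaller height than $v'$.

**Proposition 6.** *For a reachable strategy, the heights obey the same equations as the valuations, with the weights of light vertices replaced by zero. The strategy is inconsistent with every urgent snare. A $\lambda$-greedy run never makes a flat step while a recorded snare is urgent.*

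## 5 Cells

The purpose of a cell is to select the higher of its two inputs, and to need two switches to change its selection. We name four states of a cell.

| State | $\sigma(x^0)$ | $\sigma(x^1)$ |
|---|---|---|
| fresh | $a^0$ | $s$ |
| $0$ | $a^0$ | $d^1$ |
| mixed | $a^0$ | $a^1$ |
| $1$ | $d^0$ | $a^1$ |

We write $U^0$, $U^1$, and $T$ for the heights of $u^0$, $u^1$, and $t$.

**Proposition 7.** *Consider a cell under a reachable strategy, and suppose that $U^0,U^1,T>0$ and $U^0\ne U^1$. In each of the following cases, the listed edges are the only profitable edges of the core.*

1. *The cell is fresh. Then $x^0$ and $x^1$ have height $0$, and Min plays $a^0\to x^1$, $a^1\to x^0$, and $d^1\to x^0$. Both $(x^1,a^1)$ and $(x^1,d^1)$ are profitable back edges.*
2. *The cell is in state $0$, and $T<\min(U^0,U^1)$. Then $x^0$ and $x^1$ have height $T$, and Min plays $a^0\to x^1$, $a^1\to x^0$, and $d^1\to t$. The edge $(x^1,a^1)$ is a profitable back edge.*
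3. *The cell is in state $j$, where $j=1$ or $T>U^0$. Then $x^0$ and $x^1$ have height $U^j$, and Min plays $a^j\to u^j$ and $d^{1-j}\to x^j$. If $U^{1-j}<U^j$ then Min plays $a^{1-j}\to u^{1-j}$. Otherwise Min plays $a^{1-j}\to x^j$, and $(x^{1-j},a^{1-j})$ is profitable but is not a back edge.*
4. *The cell is mixed and $U^j<U^{1-j}$, where $j=0$ or $T>U^1$. Then $x^0$ and $x^1$ have height $U^j$, and Min plays $a^j\to u^j$, $a^{1-j}\to x^j$, and $d^j\to x^{1-j}$. The edge $(x^j,d^j)$ is a profitable back edge.*

Cases 3 and 4 contain the main idea. To move to a higher input, a cell must first become mixed, and that switch does not change its height. FixSnare makes both switches in one call, so it outbids every oblivious step.

The following snares will be recorded. In the first three, the strategy is that of state $0$, state $1$, and the mixed state, respectively. In the last two it follows the cycle.

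| Snare | Vertices | Escapes |
|---|---|---|
| $S^0_c$ | $x^0,x^1,a^0,d^1,g,b$ | $(a^0,u^0),\ (d^1,t),\ (g,e)$ |
| $S^1_c$ | $x^0,x^1,a^1,d^0,g,b$ | $(a^1,u^1),\ (g,e)$ |
| $M_c$ | $x^0,x^1,a^0,a^1,g,b$ | $(a^0,u^0),\ (a^1,u^1),\ (g,e)$ |
| $O_c$ | $o,m$ | $(m,b)$ |
| $\Phi$ | $f_0,\dots,f_L$ | $(f_0,R)$ |

We say that a guard is *open* if $h(e)>h(b)$, and *closed* if $h(e)<h(b)$. A closed guard does not affect the valuations of the core. However, it makes the strategy consistent with $S^0_c$ and $S^1_c$, and so it prevents FixSnare from changing the state of the cell.

## 6 Filling The Memory

The counter in the next section needs both $S^0_c$ and $S^1_c$ to be in memory, for every cell $c$. A policy that knows the game would prefer not to reveal them. In this section we show that it has no choice.

The *start-up phase* is the part of a run during which $f_L$ retreats. In this phase $t$ is low, so a cell gains little from state $0$ and is driven on to state $1$. Meanwhile the holders keep the outputs high, so that each cell is trained in isolation from the others.

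**Proposition 8.** *The following hold during the start-up phase of every run.*

1. *Exactly one edge of the fuse is profitable, and the edges $(f_l,f_{l-1})$ are switched in increasing order of $l$. For $l<L$ this edge is not a back edge, and switching it changes no height and no valuation other than that of $f_l$. For $l=L$ it is a back edge, with snare $\Phi$.*
2. *Each cell passes through the states fresh, $0$, mixed, and $1$ in this order, possibly skipping state $0$. Its core has no profitable edge in state $1$, and its output cannot be connected earlier. Hence at most $8n$ switches are made outside the fuse.*
3. *The snares of the profitable back edges in a cell $c$ are $S^0_c$ and $M_c$ when it is fresh, $M_c$ in state $0$, $S^1_c$ when it is mixed, and at most $O_c$ in state $1$.*
4. *Unless every cell is in state $1$ and every output is connected, some cell has a profitable back edge whose snare is urgent.*

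The fuse is longer than the total number of switches available elsewhere. So some iteration advances the fuse and does nothing else. That step is flat, and a greedy run can make it only after the training is complete.

Let $\sigma_1$ be the strategy in which every cell is in state $1$, every output is connected, every edge $(f_l,f_{l-1})$ is chosen, and $z$ retreats.

**Proposition 9.** *Every $\lambda$-greedy run from $\sigma_0$ reaches $\sigma_1$, after at least $L$ iterations. At that point its memory contains $S^0_c$ and $S^1_c$ for every cell $c$, and every other recorded snare is $\Phi$, some $M_c$, or some $O_c$.*

## 7 The Counter

When the fuse closes, $t$ rises above every input, and $P$ overtakes $Q$. We will show that this one change makes the cells count.

Consider a reachable strategy in which the fuse is closed, every output is connected, and every cell is in state $0$ or $1$. The two outputs of a level then have different heights, as we check in Appendix D. We call the cell with the higher output the *leader* of its level. A cell is *current* if its state selects its higher input, and otherwise it is *stale*.

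A level is at *stage* $0$ if both of its cells are stale, at stage $1$ if only $q_i$ is stale, and at stage $2$ if neither is stale. The strategy is *regular* if every level is at one of these stages. For a regular strategy we define
$$\Psi(\sigma)=\sum_{i=1}^n\big(2-\mathrm{stage}(i)\big)\,(2^i-1).$$
In $\sigma_1$, level $n$ is at stage $0$ and all other levels are at stage $2$. So $\Psi(\sigma_1)=2^{n+1}-2$.

A cell is *enabled* if it is stale and its guard is open. The guards make $p_i$ move before $q_i$, and they make each move wait until the level below has caught up. Each move changes the leader, and so it causes two moves on the level below.

**Proposition 10.** *Let $\sigma$ be a regular strategy.*

1. *If $\Psi(\sigma)=0$ then no edge is profitable. Otherwise some cell is enabled.*
2. *There is no profitable back edge, and every oblivious step is flat.*
3. *Among the snares of Section 5, the strategy $\sigma$ is inconsistent with exactly those $S^{1-j}_c$ for which $c$ is an enabled cell in state $j$. These snares are urgent.*
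4. *Calling FixSnare on any one of them gives a regular strategy $\sigma'$ with $\Psi(\sigma')=\Psi(\sigma)-1$.*

Our first theorem is about FixSnare alone, and it makes no assumption about the policy.

**Theorem 11.** *Start from $\sigma_1$, and repeatedly call FixSnare on any of the $4n$ snares $S^j_c$ with which the current strategy is inconsistent. However the snares are chosen, it takes exactly $2^{n+1}-2$ calls to become consistent with all of them. The resulting strategy can be reached from $\sigma_1$ by four profitable switches.*

If the snares in a list agree wherever they overlap, then FixSnare never undoes a switch, and $|V|$ switches suffice in total. In Theorem 11 each snare overlaps just one other. So this very limited form of conflict already makes the cost of consistency exponential.

By combining the counter with the start-up phase, we obtain our main result.

**Theorem 12.** *Let $\lambda\ge1$ and $N\ge5\lambda|V|^2$. Every $\lambda$-greedy run on $G_n$ from $\sigma_0$ takes at least $2^{n+1}+8n$ iterations, and records at most $8n+1$ snares. In particular, this holds for $\mathrm{Augment}(\alpha)$, for every switching policy $\alpha$.*

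The weights have $O(n\log(\lambda n))$ bits. So the games have polynomial size even when $\lambda=2^n$.

## 8 Comparison With Oblivious Strategy Improvement

Our games are easy for the policies that augmentation was designed to improve. These policies move $p_n$ and $q_n$ at the same time. The leader of level $n$ then never changes, and the counter does not start.

**Theorem 13.** *Used without memory, All and Optimal each take exactly $8n+4$ iterations on $G_n$ from $\sigma_0$.*

Fearnley [5] observed that a call to FixSnare can gain more than the optimal oblivious step. In $G_n$ this happens in every iteration after $\sigma_1$. Accepting the larger gain each time replaces two iterations by $2^{n+1}-2$.

## 9 Recording Only Cycles

The guards lie in the recorded snares, but not on the cycles that the back edges close. It is natural to ask whether the problem disappears if less is recorded. Under *cycle recording*, the snare of a profitable back edge $(v,v')$ contains only the vertices on the tree path from $v'$ to $v$. In this section we show that this does not rescue the augmentation scheme.

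We obtain $G'_n$ from $G_n$ in two steps. First, we add $4n$ to every priority that is at least $3$. Second, we give each cell a new Min vertex $r$, with edges $(a^0,r)$, $(a^1,r)$, and $(r,x^1)$. Its priority is $4(n-i)+6$ in $p_i$, and $4(n-i)+4$ in $q_i$. The game has $|V|=33n+9$ vertices, and we take $N\ge5|V|^2$.

The edge to $r$ is an escape from each cycle recorded in the core, and it determines the value of SnareIncrease. The algorithm's own preference for the largest value then does the work of the guards.

**Theorem 14.** *For every switching policy $\alpha$, the algorithm $\mathrm{Augment}(\alpha)$ with cycle recording takes at least $2^{n+1}+8n$ iterations on $G'_n$ from $\sigma_0$.*

Unlike Theorem 12, this result relies on the algorithm choosing the snare with the largest SnareIncrease.

## 10 Conclusions and Further Work

We have shown that the worst case of the augmentation scheme cannot be improved by finding a better base policy. Even a policy that solves every game in a linear number of iterations becomes exponential when it is augmented. Choosing the snares more cleverly does not help either, as long as they are recorded as in [5] and large guaranteed gains are accepted. The difficulty is that repairing one snare can break another.

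We should be clear about what we have not shown. Our bounds use a chosen initial strategy, and we have not proved them for the strategy in which every vertex retreats. They also do not cover algorithms that make oblivious steps regardless of the gain on offer. By Theorem 13, such algorithms can solve our games quickly.

Two questions seem worth pursuing. The first is whether a bound that holds for every base policy survives when the algorithm records every snare contained in any of its earlier strategies. The second concerns the length of the list in Theorem 11. We use many small snares, and we do not know whether a constant number of large ones can force exponentially many calls in every order.

## A Proofs for Section 4

### A.1 Proof of Proposition 5

The weight of a guard is more than twice the sum of the absolute weights of all vertices that are not guards. So every simple cycle through a guard is positive.

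The simple cycles that avoid the guards are the four cycles in each core, the cycles on $\{o,m\}$, the fuse, and the loop at $z$. The fuse has weight $N^2-LN>0$. The only non-positive ones are the loop at $z$ and the cycles $x^0,d^0,x^1,d^1$, and $G_{\sigma_0}$ contains none of these. By Theorem 1, no reachable strategy has a valuation of $-\infty$, so none allows a non-positive cycle. In particular, $z$ always retreats.

Under such a strategy, every vertex has a path to $s$ that does not enter a guard. For a shared vertex this is immediate from the table. From a core, Min can leave through a retreat edge, through $t$, or through an input, and the claim follows by downward induction on the level. Hence the strategy is proper. Moreover, a path that enters a guard is never a shortest path.

Under $\sigma_0$ we have $\mathrm{Val}(a^0)=N^2+1$, and every holder has a positive valuation. So $\mathrm{Val}(\sigma_0(v))\ge0$ for every Max vertex $v$. The quantity $\mathrm{Val}^\sigma(\sigma(v))=\mathrm{Val}^\sigma(v)-w(v)$ never decreases, so no retreat edge is ever profitable. The valuations of the holders are constant, so for the same reason an output never returns to its holder. ∎

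### A.2 Proof of Proposition 6

Let $\delta=|V|N^2$. A valuation is the weight of a simple path. The light vertices contribute at most $\delta$ to it in absolute value, and the other vertices contribute a multiple of $N^3$. Since $\delta<N^3/4$, that multiple is the height. Rounding is monotone, so a successor of least valuation also has least height. This gives the equations for the heights.

Let $(v,v')$ be an escape of an urgent snare, and let $v''$ be the successor of $v$ under the best response. Then $h(v')>h(v'')$, and so
$$w(v)+\mathrm{Val}(v')-\mathrm{Val}(v)=\mathrm{Val}(v')-\mathrm{Val}(v'')\ge N^3-2\delta .$$
So no escape is used, and SnareIncrease is at least $N^3-2\delta$.

A flat step gains at most $2\delta|V|$. By the choice of $N$ we have
$$2\lambda\delta|V|+2\delta\le4\lambda|V|^2N^2<N^3.$$
Such a step would therefore violate Definition 4. ∎

## B Proofs for Section 5

### B.1 Proof of Proposition 7

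The core is light, and shortest paths do not enter the guard. So the height of $x^0$, or of $x^1$, is the least height of an exit that Min can reach from it. In a fresh cell both can reach $s$. Otherwise the reachable exits are $u^0$ and $t$ in state $0$, only $u^1$ in state $1$, and $u^0$ and $u^1$ in the mixed state. This gives the stated heights.

In each case there is only one reachable exit of least height, so the tree path must use it. This gives the choice $d^1\to t$ in case 2, and $a^j\to u^j$ in cases 3 and 4. Min's other stated choices follow by comparing heights.

We now find the profitable edges. For $k\in\{0,1\}$, if Min plays $a^k\to x^{1-k}$, then
$$\mathrm{Val}(a^k)=N^2+\mathrm{Val}(x^{1-k})>\mathrm{Val}(d^k).$$
This settles $x^0$ in case 1, both vertices in case 2, and $x^{1-j}$ in case 4. It also settles $x^{1-j}$ in case 3 when $U^{1-j}>U^j$. If instead $U^{1-j}<U^j$, then $a^{1-j}$ has smaller height than $d^{1-j}$, so the edge to it is not profitable.

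In case 1 we have $\mathrm{Val}(x^0)=N^2+2$. So both $a^1$ and $d^1$ have positive valuations, and both edges from $x^1$ are profitable.

It remains to consider $x^j$ in cases 3 and 4, where $\mathrm{Val}(a^j)=\mathrm{Val}(x^j)-1$. In case 3 we have
$$\mathrm{Val}(d^j)\le\mathrm{Val}(x^j)+1-2N,$$
so $(x^j,d^j)$ is not profitable. In case 4 we have
$$\mathrm{Val}(d^j)=\mathrm{Val}(x^j)+N^2+1-N,$$
so it is profitable.

Whether each of these edges is a back edge can be read from Min's choices, because a tree path that leaves the core never returns to it. ∎

## C Proofs for Section 6

### C.1 Proof of Proposition 8

*The fuse.* Suppose that $f_1,\dots,f_{l-1}$ have been switched, and that $f_l,\dots,f_L$ retreat. The retreating vertices have valuation $-N$, and Min moves from $f_0$ to $f_L$. Hence
$$\mathrm{Val}(f_{l-1})=N^2-lN>0.$$
So $(f_l,f_{l-1})$ is the only profitable edge of the fuse. The tree path from $f_{l-1}$ is $f_{l-1},\dots,f_0,f_L,s$, so the edge is a back edge exactly when $l=L$. Its snare is then $\Phi$. If $l<L$ then the only edge into $f_l$ is not chosen, so the switch affects only $f_l$, whose height remains $0$. This proves part 1.

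*The inputs.* During the start-up phase we have $T=N^4$ and $h(P)=B_{n+1}+N^4$. Define
$$C_i=A+B_i+\dots+B_n,\qquad C_{n+1}=A,$$
and set $\gamma(p_i)=C_{i+1}$ and $\gamma(q_i)=C_i$. The holder of a cell $c$ has height $\gamma(c)-N^3$.

We claim that every cell $c$ on level $i$ satisfies
$$0<T<U^0\le C_{i+1}-B_{i+1},\qquad C_{i+1}-N^3\le U^1\le C_{i+1},\tag{1}$$
$$\gamma(c)-N^3\le h(o_c)\le\gamma(c).\tag{2}$$
The proof is by downward induction on $i$. For $i=n$, statement (1) follows from the heights of $P$ and $Q$. For $i<n$ it follows from (2) on level $i+1$. The lower bound in (2) holds under $\sigma_0$, and it persists by Theorem 1. By (1), every exit from the core has height at most $C_{i+1}$. Therefore $h(b)\le\gamma(c)$, which gives the upper bound in (2).

*The states.* By (1) we have $0<T<U^0<U^1$. So Proposition 7 applies, with $j=1$ in case 3 and $j=0$ in case 4. It shows that the states occur in the claimed order, and that state $1$ has no profitable edge in the core.

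Before state $1$ is reached we have $h(x^1)\le U^0$, and so
$$h(b)\le\gamma(c)-B_{i+1}.\tag{3}$$
Since $h(m)\le h(b)$, the vertex $m$ is then lower than the holder, and $(o,m)$ is not profitable. Each cell therefore makes at most three switches in its core and one at its output. This proves part 2.

*The snares.* Suppose that $c$ is not yet in state $1$, and let $c'$ be the cell that it watches. We have $\gamma(c')\ge\gamma(c)-B_1$. By (2) and (3),
$$h(e)\ge\gamma(c)-B_1-N^3-E_i>\gamma(c)-B_{i+1}\ge h(b).$$
So the guard is open, and the tree contains the path $g,b,x^1$.

Let $Z$ consist of the core together with $g$, $b$, and $m$. The only edge that enters $Z$ is $(o,m)$, and it is not chosen. So the subtrees of $x^0$ and $x^1$ lie within $Z$, and in particular they do not contain $u^0$, $u^1$, $t$, or $e$. Using the choices in Proposition 7, we obtain the following snares.

- In a fresh cell, the edge $(x^1,d^1)$ gives $S^0_c$.
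- In a fresh cell or in state $0$, the edge $(x^1,a^1)$ gives $M_c$. In state $0$ the vertex $d^1$ is the parent of $x^1$, so it is not included.
- In a mixed cell, the edge $(x^0,d^0)$ gives $S^1_c$. The vertex $a^0$ is the parent of $x^0$, so it is not included.

In state $1$, only $(o,m)$ can be profitable. The tree path from $b$ does not visit $o$, so if this is a back edge then its snare is $O_c$. This proves part 3.

*Urgency.* If a cell is fresh or in state $0$, then both inputs are higher than $x^0$ and $x^1$, and the guard is open. So $M_c$ is urgent. If the cell is mixed, then $U^1>h(x^0)$ and the guard is open. So $S^1_c$ is urgent.

Finally, suppose that every cell is in state $1$, but that some output is not connected. Choose such a cell $c$ on the highest possible level $i$. A connected output has the same height as its vertex $b$. So downward induction gives $U^1=C_{i+1}$, and hence
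$$h(b)=\gamma(c)>h(o).$$
Min therefore moves from $m$ to $o$, and the valuation of $m$ exceeds that of the holder by $2$. So $(o,m)$ is a profitable back edge, and $O_c$ is urgent. This proves part 4. ∎

### C.2 Proof of Proposition 9

We refer throughout to the parts of Proposition 8. By part 1, the run cannot end during the start-up phase.

The first $L-1=8n+1$ edges of the fuse belong to no recorded snare at the time when they are switched. So they are switched by oblivious steps, in $8n+1$ different iterations. By part 2, one of these steps switches nothing outside the fuse, and by part 1 that step is flat.

By Proposition 6, no recorded snare is urgent in that iteration. Snares are recorded before the step is chosen, so part 4 implies that every cell is in state $1$ and every output is connected. From then until the end of the phase, only edges of the fuse are profitable. The iteration that switches $f_L$ therefore produces $\sigma_1$, and it is at least the $L$th iteration.

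By parts 1 and 3, only the snares of Section 5 have been recorded. Every $S^0_c$ was recorded in the first iteration, when all cells were fresh.

To see that $S^1_c$ was recorded, consider the iteration that switched $(x^0_c,d^0_c)$. If it made an oblivious step, then $c$ was mixed at the start of the iteration, and $S^1_c$ was recorded then. Otherwise it called FixSnare on a recorded snare that chooses this edge, and $S^1_c$ is the only such snare. ∎

## D Proofs for Section 7

### D.1 Proof of Proposition 10

*Heights.* Suppose that the fuse is closed, every output is connected, and every cell is in state $0$ or $1$. Min must move from $f_0$ to $R$. Hence
$$T=N^{2n+8}+N^4,\qquad h(P)=A+B_{n+1},\qquad h(Q)=A.$$

We claim that the inputs of level $i$ differ in height by at least $B_{i+1}$, and that both heights lie between $A$ and $A+B_{i+1}+\dots+B_{n+1}$. In particular, they are less than $T$. This is true for $i=n$. If it is true for level $i$, then case 3 of Proposition 7 applies there. So a cell in state $j$ has
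$$h(o)=h(b)=\begin{cases}U^j&\text{if it is }p_i,\\U^j+B_i&\text{if it is }q_i.\end{cases}$$
If the two cells are in the same state, then $q_i$ leads by exactly $B_i$. Otherwise the current cell leads by at least $B_{i+1}-B_i\ge B_i$. This completes the induction. It also shows that $q_i$ leads at stages $0$ and $2$, and that $p_i$ leads at stage $1$.

*Guards.* Let $c$ be a cell on level $i>1$, and let $c'$ be the cell on level $i$ whose output is selected by $q_{i-1}$. Then
$$h(e_c)-h(b_c)=h(o_{c'})-h(o_c)+B_{i-1}-E_i.$$
We have $B_{i-1}<E_i<B_i$. So this difference is positive if $c'\ne c$ and $c'$ is the leader, and it is negative otherwise. In other words, the guard is open if $c$ is not the leader and $q_{i-1}$ is current, and otherwise it is closed. On level $1$, since $E_1<B_1$, the guard is open if $c$ is not the leader, and otherwise it is closed.

Hence, in a regular strategy, level $i$ has an enabled cell exactly when both of the following hold:

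- level $i$ is at stage $0$ or $1$;
- either $i=1$, or level $i-1$ is at stage $2$.

The enabled cell is $p_i$ at stage $0$, and $q_i$ at stage $1$.

*Parts 1 and 2.* By Proposition 5 and case 3 of Proposition 7, there is one profitable edge in each stale cell, and there are no others. None of them is a back edge. If $\Psi(\sigma)=0$ then no cell is stale. Otherwise, the lowest level that is not at stage $2$ has an enabled cell.

An oblivious step makes some stale cells mixed. By case 4 of Proposition 7 and downward induction on the level, the vertices $x^0$, $x^1$, and $o$ of every cell keep their heights. These heights and those of the shared vertices determine all the others. So the step is flat.

*Part 3.* The cycles of $\Phi$ and of each $O_c$ are closed, so the best response uses their escapes. In a cell in state $j$, the best response uses $(a^j,u^j)$, which is an escape of both $S^j_c$ and $M_c$.

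Now consider $S^{1-j}_c$. If the cell is current, then Min uses the escape $(a^{1-j},u^{1-j})$. If its guard is closed, then Min uses $(g,e)$. If neither holds, then the cell is enabled, and we have
$$U^{1-j}>h(x^j),\qquad h(e)>h(b),\qquad T>h(x^0).$$
So the snare is urgent, and $\sigma$ is inconsistent with it.

*Part 4.* Let $c$ be an enabled cell in state $j$ on level $i$. The only profitable edge of $S^{1-j}_c$ is $(x^{1-j},a^{1-j})$, so FixSnare switches it. This step is flat, so the snare remains urgent. FixSnare then switches $(x^j,d^j)$, which is profitable by case 4 of Proposition 7. The cell is now in state $1-j$, and the call ends.

The stage of level $i$ has risen by one, and $c$ has become its leader. Higher levels are unaffected. If $i=1$ then $\Psi$ has fallen by one.

If $i>1$ then level $i-1$ was at stage $2$, so both of its cells select the old leader. Their heights do not change, but both are now stale. So level $i-1$ is at stage $0$, and the levels below it keep their stages. The new strategy is regular, and the change in $\Psi$ is
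$$-(2^i-1)+2(2^{i-1}-1)=-1.\qquad∎$$

### D.2 Proof of Theorem 11

The strategy $\sigma_1$ is reachable by Proposition 9. It is regular, with $\Psi(\sigma_1)=2^{n+1}-2$. By Proposition 10, each call preserves regularity and lowers $\Psi$ by one, and some snare in the list is inconsistent exactly when $\Psi>0$. This gives the number of calls.

When $\Psi=0$, every $q_i$ is a leader. So the two cells on level $n$ are in state $0$, and all the others are in state $1$. By cases 3 and 4 of Proposition 7, this strategy is reached from $\sigma_1$ by two profitable switches in each cell on level $n$. ∎

### D.3 Proof of Theorem 12

By Proposition 9, the run reaches $\sigma_1$ after at least $8n+2$ iterations. Its memory then contains every $S^j_c$, and it contains only snares from Section 5, of which there are $8n+1$.

Suppose that the current strategy is regular and that $\Psi>0$. By Proposition 10, nothing new is recorded, some recorded snare is urgent, and every oblivious step is flat. By Proposition 6, the run must call FixSnare. Whichever inconsistent snare it chooses, the next strategy is regular, and $\Psi$ falls by one. So the run takes exactly $2^{n+1}-2$ further iterations. ∎

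## E Proofs for Section 8

### E.1 Proof of Theorem 13

Both policies raise the valuation of every vertex that has a profitable edge. For All, this is because the vertex is switched. For Optimal, it follows by comparison with the step that switches that vertex alone.

The valuation of a retreating vertex can only rise if that vertex is switched. So the fuse advances in every iteration, and the start-up phase lasts exactly $L$ iterations.

In the first $L-1$ iterations, the switch in the fuse has no effect on the cells. So whenever a cell has a profitable edge, at least one switch is made outside the fuse. By parts 2 and 4 of Proposition 8, after $8n$ iterations every cell is in state $1$ and every output is connected. Hence the strategy after $L$ iterations is $\sigma_1$.

In $\sigma_1$, the only profitable edges are the edges $(x^0,a^0)$ in the two cells on level $n$. The valuations in such a core can now only rise through a switch in that core. So both edges are switched, and both cells become mixed.

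This step is flat, so by Proposition 7 the only profitable edges are now $(x^1,d^1)$ in the same two cells. Both are switched, for the same reason. The resulting strategy is regular with $\Psi=0$, so it has no profitable edge. The total is $L+2=8n+4$ iterations. ∎

## F Proofs for Section 9

### F.1 Proof of Theorem 14

*Heights.* Every new simple cycle passes through a guard, or consists of $r$ and light vertices. In both cases it is positive, so the proof of Proposition 5 still applies.

The best response never moves to $r$. Indeed, $h(r)>h(x^1)$, and $a^0$ can move directly to $x^1$. Likewise $a^1$ can move to $x^0$, and $h(x^0)\le h(x^1)$, because $x^0$ never retreats and both $a^0$ and $d^0$ have an edge to $x^1$.

So the heights of the old vertices are their heights in $G_n$ multiplied by $N^{4n}$. The proofs of Propositions 6 and 7 are unchanged, and so are our descriptions of the profitable edges and the back edges.

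*The start-up phase.* Cycle recording produces $O_c$ and $\Phi$ as before. It produces $S^0_c$, $S^1_c$, and $M_c$ with $g$ and $b$ removed, and we keep the same names for these snares. The escape $(g,e)$ is replaced by the edges from the $a$-vertices of the snare to $g$ and to $r$.

Both $g$ and $r$ are higher than $x^0$ and $x^1$. So the snares that were shown to be urgent in Proposition 8 are still urgent. Since the run is $1$-greedy, the proof of Proposition 9 applies. The run reaches $\sigma_1$ after at least $8n+2$ iterations, with every $S^j_c$ in memory.

*The counter.* Consider a regular strategy with $\Psi>0$. As in Appendix D, nothing new is recorded, and every oblivious step is flat. The only recorded snares that can be inconsistent are the snares $S^{1-j}_c$, where $c$ is a stale cell in state $j$. Each of these is now urgent.

For such a snare, the escape to $r_c$ leads to a vertex whose height exceeds that of the core by exactly $w(r_c)\le N^{4n+2}$. Every other escape leads to a vertex whose height exceeds that of the core by at least $N^{4n+3}$. So its SnareIncrease is within $2|V|N^2$ of $w(r_c)$.

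The weights $w(r_c)$ are distinct even powers of $N$, and each is at least $N^4$. Therefore $\mathrm{Augment}(\alpha)$ calls FixSnare on the stale cell for which $w(r_c)$ is largest. This cell is on the lowest level $i$ that is not at stage $2$. It is $p_i$ if that level is at stage $0$, and $q_i$ otherwise.

This is an enabled cell. The proof of part 4 of Proposition 10 therefore applies, and the call gives a regular strategy with $\Psi$ lower by one. Hence the run takes $2^{n+1}-2$ further iterations. ∎
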